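# CONTINUOUS DIRECTION FUNCTIONS AND CONVERGENCE TO SECOND AND HIGHER ORDER POINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Zangwill showed that one continuous direction function, with an exact search along its ray, is enough for convergence to stationary points. We determine how many are needed for stronger optimality conditions. The directions must depend only on the objective near the current point. Convergence is required from every start, for every sufficiently differentiable objective with compact level sets.

For the second order necessary conditions in $E^n$, the least number of direction functions is exactly $n+1$. On every $n$-dimensional polytope it is $n^2/2+O(n^{3/2})$. For conditions of fixed order $p$ along rays it is asymptotic to $n^p/p!$, on polytopes when $p\ge2$ and in $E^n$ when $p\ge4$.

We also treat second order algorithms that draw one direction from a closed, local point to set map. In $E^n$, ties among $n+1$ directions are necessary and sufficient. On a polytope of dimension at least two, no such algorithm converges.

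## Background and Summary

Zangwill [16] reduced many convergence proofs to two observations: some continuous function improves at each step, and the step depends on the current point in a closed manner. His first application was to algorithms that maximize the objective along a ray given by a continuous direction function. The Cauchy and modified Newton-Raphson procedures are of this kind, and their limit points are stationary.

A stationary point may be a saddle or even a minimum. Since Zangwill's theory permits any solution set, one may try to exclude such points by choosing better directions. Methods of McCormick [11] and of Moré and Sorensen [12] reach points satisfying the second order conditions, and Anandkumar and Ge [2] go on to third order. Their directions, however, are not continuous functions of the point.

This paper finds the price of retaining continuity. Let $m_p(F)$ be the least number of continuous, locally determined directions that must be searched at each iteration so that all limit points satisfy the conditions of order $p$ on the feasible set $F$. The results are as follows, with constants depending only on $p$.

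| Order | $F=E^n$ | $F$ any $n$-dimensional polytope |
|---|---|---|
| $p=1$ | $1$ | $1$ |
| $p=2$ | $n+1$ | $n^2/2+O(n^{3/2})$ |
| $p=3$ | at least $(n+1)(n+2)/6$, at most $O(n^3)$ | $n^3/6+O(n^{5/2})$ |
| $p\ge4$ | $n^p/p!+O(n^{p-1})$ | $n^p/p!+O(n^{p-1/2})$ |

The first row is classical. The lower bounds in the other rows come from one necessary condition, Theorem 2. It says that, as the objective varies, the directions must decompose every interior point of a certain cone of tensors into $p$-th powers. For second order points on a polytope, their number is therefore at least the largest completely positive rank of an $n\times n$ matrix.

The closest earlier result known to us is that of Kontogiannis, Panageas and Pollatos [10, Appendix A]. They show, on a loop of $2\times2$ matrices, that a single approximate extreme eigenvector cannot be chosen continuously. For directions fixed in advance, $n+1$ are needed already at first order (Davis [5]), and finitely many give only partial second order information (Abramson [1]). Dragomir, Jiang, Sun and Boumal [7] show that deterministic escape from a saddle can take a number of Hessian-vector products proportional to $n$. These last three limitations arise from missing information, whereas our directions may use every derivative.

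Counting the branches of an algorithm by topology goes back to Smale [14]. Related counts for finite distributions and lists appear in [8] and [4]. We also borrow a device from Bomze, Schachinger and Ullrich [3] and di Dio and Kummer [6], who bound the length of decompositions by means of nonnegative polynomials with finitely many zeros.

Our bounds concern continuous or closed procedures and the worst starting point. They are not bounds on arithmetic cost, and they do not apply to discontinuous selections.

## The Algorithm and Its Solution Set

Consider the problem
$$(P)\qquad\text{maximize } f(x)\quad\text{subject to } x\in F .$$
Throughout, $F$ is either Euclidean space $E^n$ or a bounded $n$-dimensional polytope in $E^n$. Fix $p\ge1$, and let $C^p$ denote the $p$ times continuously differentiable functions on $E^n$. Call $f\in C^p$ *admissible* if $\{x\in F: f(x)\ge c\}$ is compact for every $c$.

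As in [15, 16], a direction $v$ is *feasible* at $x\in F$ if $x+\tau v\in F$ for all small $\tau>0$. It is *usable* if also $f(x+\tau v)>f(x)$ for all small $\tau>0$.

A point $x\in F$ is a *solution of order $p$*, or simply a solution, unless some feasible direction $v$ has the following property: the derivatives of $\tau\mapsto f(x+\tau v)$ at $0$ of orders $1,\dots,p$ are not all zero, and the first nonzero one is positive. Such a $v$ is usable, so every local maximum is a solution.

Write $H(x)$ for the Hessian. For $p=2$ and $F=E^n$, a solution is a stationary point with $H(x)$ negative semidefinite. For $p=2$ on a polytope, it is a Kuhn-Tucker point at which $v^TH(x)v\le0$ for all feasible $v$ with $\nabla f(x)\cdot v=0$.

A *direction function* assigns a vector $b(f,x)\in E^n$, possibly zero, to each $f\in C^p$ and $x\in F$, subject to two requirements.

a) *Continuity.* For each fixed $f$, the map $x\mapsto b(f,x)$ is continuous.

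b) *Locality.* If $f$ and $\tilde f$ agree near $x$, then $b(f,x)=b(\tilde f,x)$.

Requirement a) is Zangwill's. Requirement b) prevents a rule from simply pointing at a global maximum. The rule may depend on $F$ in any way, and no continuity with respect to $f$ is assumed. Every continuous function of $x$ and of the derivatives of $f$ at $x$ up to order $p$ is a direction function.

Direction functions $b_1,\dots,b_m$ define an algorithm. If $x^k$ is a solution, it stops. Otherwise $x^{k+1}$ may be any maximizer of $f$ on
$$F\cap\{x^k+\tau b_i(f,x^k):\ \tau\ge0,\ 1\le i\le m\}. \tag{1}$$
For admissible $f$ a maximizer exists, and the points generated stay in a compact set.

The algorithm is *convergent* if, for every admissible $f$ and every start, each limit point of each infinite sequence it can generate is a solution. We define $m_p(F)$ as the least $m$ for which a convergent algorithm exists.

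## Sufficient Conditions

The first theorem is Zangwill's argument, applied to several rays.

**Theorem 1.** Suppose that $x+b_i(f,x)\in F$ for all $i,f,x$, and that some $b_i(f,x)$ is usable whenever $x$ is not a solution. Then the algorithm is convergent.

**Proof.** Let a subsequence of $\{x^k\}$ tend to $x^\infty$. By monotonicity, $f(x^k)\le f(x^\infty)$ for all $k$. If $x^\infty$ is not a solution, choose $i$ and $0<\tau\le1$ with $f(x^\infty+\tau b_i(f,x^\infty))>f(x^\infty)$. The points $x^k+\tau b_i(f,x^k)$ lie in $F$. Hence, far along the subsequence,
$$f(x^{k+1})\ge f(x^k+\tau b_i(f,x^k))>f(x^\infty),$$
a contradiction. Q.E.D.

Let $P_F$ be the nearest point projection onto $F$. The single direction $P_F(x+\nabla f(x))-x$ shows that $m_1(F)=1$. Finitely many directions suffice for every order.

**Corollary 1-1.** $m_p(F)\le n+\binom{n+p}{p}$.

**Proof.** We use three standard facts about semialgebraic sets [9, Chapters 3, 4 and 6].

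- A semialgebraic family of nonempty sets has a semialgebraic selection.
- The domain of a semialgebraic map splits into finitely many semialgebraic cells, on each of which the map is continuous.
- A nonempty semialgebraic set $S$ satisfies $\dim(\bar S\setminus S)<\dim S$.

A discontinuity lies in $\bar S\setminus S$ for some cell $S$. So the closure of the set of discontinuities, which is semialgebraic, has smaller dimension than the domain.

Consider pairs $w=(x,j)$, where $x\in E^n$ and $j$ is a polynomial of degree at most $p$ with $j(0)=0$. They form a space $E^N$ with $N=n+\binom{n+p}p-1$.

Let $X$ consist of the pairs with $x\in F$ for which there is a $v$ such that $|v|\le1$, $x+v\in F$, and the lowest nonzero coefficient of $\tau\mapsto j(\tau v)$ exists and is positive. Select such a $v=\sigma(w)$ semialgebraically on $X$, and put $\sigma=0$ off $X$.

Let $W_0=E^N$, and let $W_{i+1}$ be the closure of the set of discontinuities of $\sigma|_{W_i}$. The dimensions fall at each stage, so $W_{N+1}$ is empty. The map $\sigma$ is continuous on $W_i\setminus W_{i+1}$, which is closed in $E^N\setminus W_{i+1}$. By Tietze's theorem it has a bounded continuous extension $\sigma_i$ to $E^N\setminus W_{i+1}$.

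For $x\in F$ and $0\le i\le N$, put $\beta_i=0$ on $W_{i+1}$, and elsewhere put
$$\beta_i(w)=\min\{1,\operatorname{dist}(w,W_{i+1})\}\,\big(P_F(x+\sigma_i(w))-x\big).$$
The distance to the empty set is taken to be infinite. Each $\beta_i$ is continuous, and $x+\beta_i(w)\in F$. On $X\cap(W_i\setminus W_{i+1})$ it is a positive multiple of $\sigma$.

Now let $b_i(f,x)=\beta_i(x,j)$, where $j$ is the Taylor polynomial of order $p$ of $f(x+\cdot)-f(x)$. These $N+1$ direction functions satisfy Theorem 1. Q.E.D.

This construction is not meant to be efficient. Even testing the second order conditions at a vertex is hard in general [13].

## Necessary Conditions

Three lemmas are needed. The first shows that a local rule cannot count on an improvement far along its rays.

**Lemma 1.** Let $f\in C^p$, $x\in F$ and $v_1,\dots,v_m\in E^n$. Suppose $f(x+\tau v_i)\le f(x)$ for every $i$ and all sufficiently small $\tau\ge0$ with $x+\tau v_i\in F$. Then some admissible $\tilde f$ agrees with $f$ near $x$ and is maximized at $x$ on the feasible part of each of these rays. If $f$ is infinitely differentiable, so is $\tilde f$.

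**Proof.** Choose a ball about $x$ within which the assumed inequalities hold. Let $\chi$ be infinitely differentiable, supported in that ball, equal to $1$ near $x$, and with values in $[0,1]$. Take
$$\tilde f(y)=\chi(y)f(y)+(1-\chi(y))\big(f(x)-|y-x|^2\big).$$
Q.E.D.

A polynomial in $\tau$ has constant sign for small $\tau>0$. Hence every convergent algorithm satisfies the following condition.

**Condition U.** If $f$ is a polynomial and $x$ is not a solution, then some $b_i(f,x)$ is usable.

Indeed, if Condition U fails, Lemma 1 and locality give an infinitely differentiable admissible objective with a nonsolution $x$ at which no ray in (1) yields any increase. The algorithm can then generate $x,x,x,\dots$. Our lower bounds on $m_p(F)$ use convergence only through Condition U.

The second lemma will turn continuity in the point into continuity in the objective. A *form* is a homogeneous polynomial.

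**Lemma 2.** Let $q_k\to q$ be forms of degree $p$, and let $x_k\ne0$ satisfy $|x_{k+1}|<|x_k|/4$. Then some function in $C^p$ equals $q_k$ near $x_k$, equals $q$ near $x_k/2$, and has the same derivatives up to order $p$ as $q$ at the origin.

**Proof.** Let $\chi$ be infinitely differentiable, equal to $1$ near $0$, and zero outside the ball of radius $1/4$. Consider
$$q(x)+\sum_k\chi\!\left(\frac{x-x_k}{|x_k|}\right)\big(q_k(x)-q(x)\big).$$
The $k$-th term is supported in the shell $\frac34|x_k|\le|x|\le\frac54|x_k|$. These shells are disjoint, and they miss the origin and all the points $x_k/2$.

The derivatives of order $l\le p$ of the $k$-th term are bounded by a constant times $|q_k-q|\,|x_k|^{p-l}$, which tends to zero. Because the supports are disjoint, the series and its derivatives up to order $p$ converge uniformly. The sum has the stated properties. Q.E.D.

**Lemma 3.** Let $M$ be a unit vector in a Euclidean space $L$, and let $D$ be the closed unit ball of its orthogonal complement. For $y\in D$ put $q_y=y+(1-|y|)M$. If $Y:D\to L$ is continuous and $\langle q_y,Y(y)\rangle>0$ on $D$, then some $Y(y)$ is a positive multiple of $M$.

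**Proof.** Let $Y'$ be the component of $Y$ orthogonal to $M$. If $Y'$ never vanished, Brouwer's theorem would give $y=-Y'(y)/|Y'(y)|$ for some $y$. Then $|y|=1$ and $\langle q_y,Y(y)\rangle=-|Y'(y)|<0$, contrary to hypothesis. So $Y(y)=\lambda M$ for some $y$ and $\lambda$. Since $\lambda(1-|y|)=\langle q_y,Y(y)\rangle>0$, we have $\lambda>0$. Q.E.D.

Write $v^p$ for the $p$-th tensor power of $v$, so that $v^2=vv^T$. Identify a form $q$ of degree $p$ with the symmetric tensor for which $q(v)=\langle q,v^p\rangle$. For a closed cone $K$, not necessarily convex, let $C_p(K)$ be the convex cone of all finite sums of powers $v^p$ with $v\in K$.

Choose any point of $F$ as origin, and let $T$ be the closed cone of feasible directions there.

**Theorem 2.** Let $b_1,\dots,b_m$ be direction functions satisfying Condition U. Let $h$ be zero or a form of positive degree less than $p$, with $h\le0$ on $T$. Put $K=\{v\in T:h(v)=0\}$, and suppose a continuous map $\pi:E^n\to K$ fixes every point of $K$.

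Then for each $M$ in the relative interior of $C_p(K)$ there are a form $q$ of degree $p$ and numbers $\alpha_i\ge0$ such that
$$M=\sum_{i=1}^m\alpha_i\,c_i(q)^p,\qquad\text{where } c_i(q)=\pi\big(b_i(h+q,0)\big). \tag{2}$$
In particular, $M$ is a sum of $m$ powers of vectors in $K$.

In most applications $h=0$. Then $K=T$, and $\pi$ can be the nearest point projection.

**Proof.** We first show that $q\mapsto b(h+q,0)$ is continuous for any direction function $b$. Let $q_k\to q$. By requirement a), we may choose nonzero $x_k\in F$ with $|x_{k+1}|<|x_k|/4$ and
$$|b(h+q_k,x_k)-b(h+q_k,0)|\le1/k. \tag{3}$$
Let $f$ be $h$ plus the function of Lemma 2. Requirements a) and b) give
$$b(f,0)=\lim b(f,x_k/2)=\lim b(h+q,x_k/2)=b(h+q,0).$$
They also give $b(h+q_k,x_k)=b(f,x_k)\to b(f,0)$. Together with (3), this proves continuity. Thus each $c_i$ is continuous.

The case $M=0$ is trivial, so assume $|M|=1$. Let $L$ be the linear span of $C_p(K)$, and take $D$ and $q_y$ from Lemma 3. Each $q_y$ is nonzero and has $\langle q_y,M\rangle\ge0$. For small $\varepsilon>0$, the tensor $M+\varepsilon q_y$ lies in $C_p(K)$ and has positive inner product with $q_y$. Therefore $q_y(v)>0$ for some $v\in K$.

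Since $(h+q_y)(\tau v)=\tau^pq_y(v)$, the origin is not a solution for $h+q_y$. By Condition U, some $b=b_i(h+q_y,0)$ is usable. Then $b\in T$, so $h(b)\le0$. Strict inequality would contradict usability, because $h$ has lower degree than $q_y$. Hence $b\in K$, $c_i(q_y)=b$, and $q_y(b)>0$.

Define the continuous map
$$Y(y)=\sum_{i=1}^m\max\{0,q_y(c_i(q_y))\}\;c_i(q_y)^p\in L .$$
We have just shown that
$$\langle q_y,Y(y)\rangle=\sum_{i=1}^m\max\{0,q_y(c_i(q_y))\}^2>0 .$$
Lemma 3 now gives (2). Each coefficient can be absorbed into its vector, since $K$ is a cone. Q.E.D.

**Corollary 2-1.** If, in addition, some form of degree $p$ is positive on $K\setminus\{0\}$, then every element of $C_p(K)$ is a sum of $m$ powers of vectors in $K$.

**Proof.** Approximate the element from the relative interior, and decompose the approximations by Theorem 2. Taking inner products with the positive form shows that the vectors involved remain bounded. Pass to a convergent subsequence. Q.E.D.

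## Application of the Conditions

The following counting device is the one used in [3, 6]. For a finite set $S\subset E^n$, let $d_p(S)$ be the dimension of the span of $\{z^p:z\in S\}$. It equals the largest number of forms of degree $p$ that are linearly independent as functions on $S$.

**Lemma 4.** Let $r$ be a form of degree $p$, possibly zero, that is nonnegative on $K$. Suppose its zeros in $K$ are exactly the nonnegative multiples of the points of a finite set $S$. Let $\Gamma$ be the convex cone generated by $\{z^p:z\in S\}$. If every relative interior point of $\Gamma$ is a sum of $m$ powers of vectors in $K$, then $m\ge d_p(S)$.

**Proof.** If $M=\sum v_i^p\in\Gamma$ with $v_i\in K$, then $\sum r(v_i)=\langle r,M\rangle=0$. So each $v_i$ is a multiple of a point of $S$. The relative interior of $\Gamma$, which has dimension $d_p(S)$, is thus covered by finitely many subspaces of dimension at most $m$. Q.E.D.

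### Unconstrained Problems

For a symmetric matrix $H$, let $H_+$ be the matrix obtained by replacing its negative eigenvalues by zero. Every nonzero $v$ in the range of $H_+$ satisfies $v^THv>0$.

**Theorem 3.** $m_2(E^n)=n+1$.

**Proof.** The gradient and the $n$ columns of $H(x)_+$ are direction functions. At a nonsolution, either the gradient is nonzero and usable, or the gradient vanishes and some column is nonzero and usable. Theorem 1 gives $m_2(E^n)\le n+1$.

Conversely, let $b_1,\dots,b_m$ satisfy Condition U. Apply Theorem 2 with $h=0$ and $K=E^n$. Here $C_2(K)$ is the positive semidefinite cone, and we take $M$ to be the identity matrix. By (2), the vectors $b_i(q,0)$ span $E^n$ for some quadratic form $q$. Thus $m\ge n$.

Suppose $m=n$, so that these vectors are a basis. They depend continuously on $q$, as shown in the proof of Theorem 2. We may therefore assume that the Hessian $H$ of $q$ is nonsingular. Choose $g$ with $g\cdot b_i(q,0)<0$ for all $i$, and put $x=\varepsilon H^{-1}g$.

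Then $\nabla q(x)=\varepsilon g\ne0$, so $x$ is not a solution. For small $\varepsilon>0$, continuity gives $g\cdot b_i(q,x)<0$ for all $i$. No direction is usable at $x$, contrary to Condition U. Q.E.D.

**Theorem 4.** We have $m_3(E^n)\ge(n+1)(n+2)/6$. For $p\ge4$,
$$\binom np\le m_p(E^n)\le n+\binom{n+p}p .$$

**Proof.** Let $m$ direction functions satisfy Condition U.

For $p=3$, take $h=0$. Cubes span the symmetric tensors and $(-v)^3=-v^3$, so $C_3(E^n)$ is the whole space of symmetric tensors, of dimension $\binom{n+2}3$. By Theorem 2, the polynomial map $(v_1,\dots,v_m)\mapsto\sum v_i^3$ is onto this space. Hence $mn\ge\binom{n+2}3$, which is the first assertion.

For $p\ge4$, let $S=\{-1,1\}^n$. The products of $p$ distinct variables are linearly independent on $S$, so $d_p(S)\ge\binom np$. The nonnegative quartic form
$$r_0(x)=\sum_{i<j}(x_i^2-x_j^2)^2$$
vanishes exactly on the rays through $S$.

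If $p=4$, take $h=0$ and $K=E^n$. Corollary 2-1 applies with the positive form $|x|^4$, and Lemma 4 applies with $r=r_0$.

If $p\ge5$, take $h=-r_0$, so that $K$ is the union of the rays through $S$. The map
$$\pi(v)=\big(\min_i|v_i|\big)\,(\operatorname{sign}v_1,\dots,\operatorname{sign}v_n)$$
is continuous, takes values in $K$, and fixes $K$. Apply Theorem 2, and then Lemma 4 with $r=0$.

In both cases $m\ge d_p(S)$. The upper bound is Corollary 1-1. Q.E.D.

### Linear Constraints

A vertex raises the second order count from linear to quadratic, whatever the shape of the polytope.

**Theorem 5.** Let $F$ be any $n$-dimensional polytope, let $p\ge2$, and put $k=\lfloor\sqrt n\rfloor$. Every finite sum of $p$-th powers of nonnegative vectors in $E^n$ is a sum of $m_p(F)$ such powers. Moreover,
$$\binom kp(k-1)^p\le m_p(F)\le n+\binom{n+p}p . \tag{4}$$
Consequently $m_p(F)=n^p/p!+O(n^{p-1/2})$ for fixed $p$, uniformly in $F$.

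For $p=2$, the first assertion says that $m_2(F)$ is at least the largest completely positive rank of an $n\times n$ matrix.

**Proof.** Write $m=m_p(F)$ and put the origin at a vertex. The cone $T$ is then pointed, so some linear function $s$ is positive on $T\setminus\{0\}$. Apply Corollary 2-1 with $h=0$ and the positive form $s(x)^p$. Every element of $C_p(T)$ is a sum of $m$ powers of vectors in $T$.

We transfer this property to the nonnegative orthant. Take faces
$$\{0\}=T_0\subset T_1\subset\dots\subset T_n=T,\qquad\dim T_j=j .$$
Choose $u_j\in T_j\setminus T_{j-1}$. Choose a linear function $\ell_i$, nonnegative on $T$, whose zero set in $T$ is $T_{i-1}$, and scale it so that $\ell_i(u_i)=1$. Then $\ell_i(u_j)=0$ for $j<i$.

For $t>0$, let $R_t$ be the matrix with columns $t^ju_j$, and let $L_t$ be the matrix with rows $t^{-i}\ell_i$. Then $R_t$ maps the orthant into $T$, and $L_t$ maps $T$ into the orthant. The entries of $L_tR_t$ are $t^{j-i}\ell_i(u_j)$, so $L_tR_t\to I$ as $t\to0$.

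Given finitely many nonnegative vectors $a_l$, write $\sum_l(R_ta_l)^p=\sum_{i=1}^mv_i(t)^p$ with $v_i(t)\in T$. Applying $L_t$ gives
$$\sum_l(L_tR_ta_l)^p=\sum_{i=1}^m(L_tv_i(t))^p .$$
Taking inner products with the form $(x_1+\dots+x_n)^p$ shows that the nonnegative vectors $L_tv_i(t)$ stay bounded as $t\to0$. Along a convergent subsequence we obtain $\sum_la_l^p$ as a sum of $m$ powers of nonnegative vectors. This proves the first assertion.

Next arrange $k^2$ of the variables in a square array $x_{ab}$, with row sums $s_a$. Call the remaining variables $x'_l$. Let $r$ be the $(p-2)$-th power of the sum of all the variables, multiplied by
$$\sum_{a<a'}(s_a-s_{a'})^2+\sum_a\sum_{b<b'}x_{ab}x_{ab'}+\sum_l(x'_l)^2 .$$
This form is nonnegative on the orthant. Let $S$ be the set of zero-one arrays with exactly one $1$ in each row and with $x'=0$. The zeros of $r$ in the orthant are the nonnegative multiples of the points of $S$.

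Consider the monomials $x_{a_1b_1}\cdots x_{a_pb_p}$ with $a_1<\dots<a_p$ and all $b_i<k$. For each of them there is a point of $S$ at which it is the only nonzero one: put a $1$ in its $p$ positions and in the last column of every other row. Hence $d_p(S)\ge\binom kp(k-1)^p$.

Lemma 4, with $K$ the orthant, gives the lower bound in (4). The upper bound is Corollary 1-1. For $k\ge p$ the lower bound is at least $(k-p)^{2p}/p!$, and the asymptotic formula follows. Q.E.D.

### Point to Set Maps

Zangwill allowed point to set maps in order to accommodate ties. His Condition II′ asks for a closed map all of whose choices give an improvement at a nonsolution. We now ask how large the ties must be. In this section $p=2$.

A *direction map* assigns to each $f\in C^2$ and each nonsolution $x\in F$ a nonempty set $B(f,x)$ of unit vectors. It must be local in the sense of b). It must also be closed: if nonsolutions $x_k$ tend to a nonsolution $x$, and $b_k\in B(f,x_k)$ tend to $b$, then $b\in B(f,x)$.

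The algorithm takes any one $b\in B(f,x^k)$ and maximizes $f$ on the feasible part of that ray. Convergence is defined as before, and is required for all such choices.

**Theorem 6.**

a) If $F=E^n$, every convergent direction map has at least $n+1$ elements for some $f$ and $x$.

b) If $F=E^n$, some convergent direction map never has more than $n+1$ elements.

c) If $F$ is a polytope and $n\ge2$, no direction map is convergent.

**Proof.** By Lemma 1, a convergent direction map has the following property:
$$\text{each } b\in B(f,x)\text{ admits arbitrarily small }\tau>0\text{ with } x+\tau b\in F,\ f(x+\tau b)>f(x). \tag{5}$$

*Part a).* Write $q_H(x)=\frac12x^THx$. For symmetric $H$ with a positive eigenvalue, let $\Phi(H)$ be the set of limits of sequences
$$b_k\in B(q_{H_k},x_k),\qquad H_k\to H,\quad 0\ne x_k\to0 .$$
Since $q_H$ has no solutions, $\Phi(H)$ is nonempty. A diagonal argument shows that $\Phi$ is a closed map.

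Given finitely many points of $\Phi(H)$, take terms from their defining sequences in rotation, going far enough out each time that $|x_{k+1}|<|x_k|/4$. Lemma 2 supplies $f\in C^2$ equal to $q_{H_k}$ near $x_k$, with gradient $0$ and Hessian $H$ at the origin. By locality and closedness, all the given points belong to $B(f,0)$. By (5), each of them satisfies $v^THv\ge0$. It remains to find $H$ for which $\Phi(H)$ has at least $n+1$ elements.

In Lemma 3, let $L$ be the space of symmetric matrices and $M=I/\sqrt n$. Write $H_y=y+(1-|y|)M$. Each $H_y$ is nonzero and has nonnegative trace. By compactness, there is an $\varepsilon>0$ smaller than the largest eigenvalue of every $H_y$. Put $\Psi(y)=\Phi(H_y-\varepsilon I)$. Then $v^TH_yv\ge\varepsilon$ for all $v\in\Psi(y)$.

Cover $D$ by finitely many open balls of radius $\delta$ with centers $y_j\in D$, and take a subordinate partition of unity $\psi_j$. Choose $v_j\in\Psi(y_j)$, and set
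$$Y_\delta(y)=\sum_j\psi_j(y)\,v_jv_j^T .$$
For small $\delta$ we have $\langle H_y,Y_\delta(y)\rangle>0$ on $D$. Since $Y_\delta$ has trace one, Lemma 3 gives a point $y_\delta$ with $Y_\delta(y_\delta)=I/n$.

Let $\delta\to0$ along a sequence for which $y_\delta\to y^*$. By closedness, the vectors $v_j$ with $\psi_j(y_\delta)>0$ approach the set $\Psi(y^*)$ uniformly. If a unit vector $a$ were orthogonal to $\Psi(y^*)$, we would obtain $1/n=a^TY_\delta(y_\delta)a\to0$. So, with $H=H_{y^*}-\varepsilon I$, the set $\Phi(H)$ spans $E^n$.

Suppose $\Phi(H)$ has only $n$ elements. It is then a basis, so some $g$ has $g\cdot v<0$ for all $v\in\Phi(H)$. Choose nonsingular symmetric $H_k\to H$, and positive multiples $x_k$ of $H_k^{-1}g$ tending to zero. By (5), any $b_k\in B(q_{H_k},x_k)$ satisfies $g\cdot b_k\ge0$. A limit point of these vectors lies in $\Phi(H)$ and contradicts the choice of $g$.

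*Part b).* Fix $u_0,\dots,u_n$ that span $E^n$ and sum to zero. If $H_+=0$, put $W(H)=\{0\}$. Otherwise put
$$a_i=H_+u_i,\qquad\rho=\max_i|a_i|>0,\qquad J=\{i:|a_i|\ge\rho/(2n)\}.$$
For $i\in J$, let $e_i=a_i/|a_i|$ and $w_i=|a_i|-\rho/(2n)$. Define
$$\bar e=\frac{\sum_{i\in J}w_ie_i}{\sum_{i\in J}w_i},\qquad W(H)=\{\rho(e_i-\bar e):i\in J\}.$$

Let $|a_j|=\rho$. Since $\sum a_i=0$, some $i$ has $a_i\cdot a_j\le-\rho^2/n$. Then $w_i$ and $w_j$ are positive and $e_i\ne e_j$, so $|\bar e|<1$. Thus $W(H)$ consists of at most $n+1$ nonzero vectors in the range of $H_+$, and its convex hull contains $0$.

The map $W$ is locally bounded and closed. Where $H_+\ne0$, this holds because $J$ is defined by weak inequalities and the weights vanish at the threshold, so that $\bar e$ is continuous. Where $H_+=0$, it holds because the elements of $W$ have norm at most $2\rho$.

At a nonsolution $x$, put $g=\nabla f(x)$ and
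$$B(f,x)=\left\{\frac{g+d}{|g+d|}:\ d\in W(H(x)),\ g\cdot d\ge0\right\}.$$
Some $d$ qualifies, since $0$ is in the convex hull of $W(H(x))$. If $g\ne0$, then $g\cdot(g+d)>0$. If $g=0$, then $H(x)_+\ne0$ and $d^TH(x)d>0$. So $g+d$ is always nonzero and usable, and $B$ is closed.

The proof of Theorem 1 now applies, after passing to a subsequence along which the chosen directions converge.

*Part c).* Put the origin at a vertex, and let $s$ be linear and positive on $T\setminus\{0\}$. Choose a nonzero $e\in T$ and a nonzero linear function $\ell$ with $\ell(e)=0$. For large $c$, the form $f=c\ell^2-s^2$ is positive somewhere on $T$, so the origin is not a solution.

For small $t>0$, the derivative of $f$ at $te$ is $-2t\,s(e)\,s$. Thus $-e$ is a feasible direction of ascent, and $te$ is not a solution. By (5), each $b\in B(f,te)$ has $s(b)\le0$. Letting $t\to0$ gives a unit vector $b\in B(f,0)$ with $s(b)\le0$. It is not feasible at the origin, contrary to (5). Q.E.D.

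Any single-valued selection from the map in b) also converges. So one discontinuous direction reaches second order points in $E^n$. What Theorem 6 shows is that any convergent closed local map containing such a rule must somewhere have $n+1$ elements.

## Other Algorithms

One might abandon locality and design the directions for one particular objective. If the directions must still be usable, as in the feasible direction theory of [15], the number required can still grow linearly with $n$.

**Theorem 7.** For each $k\ge1$ and $n=3k-1$, there is an admissible polynomial $f$ on $E^n$ with the following property. Let $b_1,\dots,b_m:E^n\to E^n$ be continuous, and suppose one of them is usable at each point that is not a solution of order two. Then $m\ge k$.

**Proof.** For a unit vector $w\in E^k$, let $y(w)\in E^{2k-1}$ be the coefficient vector of $(w_1+w_2t+\dots+w_kt^{k-1})^2$, scaled to unit length. Then $y(w)=y(w')$ exactly when $w'=\pm w$. Hence $y(w)\mapsto ww^T-\frac12I$ is a well defined continuous function on a compact set. Approximate it within $1/4$ in operator norm by a symmetric matrix $G(y)$ whose entries are polynomials of degree at most $d$.

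For $(y,u)\in E^{2k-1}\times E^k$, put
$$f(y,u)=u^TG(y)u-|u|^4-(|y|^2-1)^{2d+2}.$$
This function is admissible, because $u^TGu-|u|^4\le\frac12\|G\|^2-\frac12|u|^4$.

At $(y(w),0)$, the value and the gradient of $f$ vanish, and the direction $(0,w)$ has positive curvature. So this point is not a solution. A direction $(\eta,v)$ with $w\cdot v=0$ is not usable there. Indeed, $v^TG(y(w))v\le-|v|^2/4$, so $f\le0$ on an initial segment of its ray.

Let $v_i(w)$ be the last $k$ coordinates of $b_i(y(w),0)$. The map
$$w\mapsto\big(w\cdot v_1(w),\dots,w\cdot v_m(w)\big)$$
is continuous and odd on the unit sphere of $E^k$, and it has no zero. The Borsuk-Ulam theorem gives $m\ge k$. Q.E.D.

## Conclusion

With one continuous local direction function, Zangwill's convergence theorem cannot be strengthened from stationary points to second order points. That improvement takes exactly $n+1$ direction functions in $E^n$, and asymptotically $n^2/2$ on every polytope. Closed local direction maps need ties among $n+1$ directions in $E^n$, and do not exist in convergent form on polytopes of dimension two or more. From order two on polytopes, and from order four in $E^n$, the number of directions is asymptotically the number of Taylor coefficients.

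One order of growth is left open. For third order points in $E^n$, we have shown only that it lies between $n^2$ and $n^3$.

## References

1. Abramson, M. A., "Second-Order Behavior of Pattern Search," *SIAM Journal on Optimization*, Vol. 16, 2005, pp. 515-530.

2. Anandkumar, A. and Ge, R., "Efficient Approaches for Escaping Higher Order Saddle Points in Non-Convex Optimization," *Proceedings of the Conference on Learning Theory*, 2016.

3. Bomze, I. M., Schachinger, W. and Ullrich, R., "New Lower Bounds and Asymptotics for the cp-Rank," *SIAM Journal on Matrix Analysis and Applications*, Vol. 36, 2015, pp. 20-37.

4. Chase, Z., Chornomaz, B., Moran, S. and Yehudayoff, A., "Local Borsuk-Ulam, Stability, and Replicability," arXiv:2311.01599, 2023.

5. Davis, C., "Theory of Positive Linear Dependence," *American Journal of Mathematics*, Vol. 76, 1954, pp. 733-746.

6. di Dio, P. J. and Kummer, M., "The Multidimensional Truncated Moment Problem: Carathéodory Numbers from Hilbert Functions," *Mathematische Annalen*, Vol. 380, 2021, pp. 267-291.

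7. Dragomir, R.-A., Jiang, X., Sun, B. and Boumal, N., "A Practical Randomized Trust-Region Method to Escape Saddle Points in High Dimension," arXiv:2603.15494, 2026.

8. Dranishnikov, A. and Jauhari, E., "Distributional Topological Complexity and LS-Category," arXiv:2401.04272, 2024.

9. van den Dries, L., *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

10. Kontogiannis, A., Panageas, I. and Pollatos, V., "The Computational Complexity of Avoiding Strict Saddle Points in Constrained Optimization," arXiv:2604.02285, 2026.

11. McCormick, G. P., "A Modification of Armijo's Step-Size Rule for Negative Curvature," *Mathematical Programming*, Vol. 13, 1977, pp. 111-115.

12. Moré, J. J. and Sorensen, D. C., "On the Use of Directions of Negative Curvature in a Modified Newton Method," *Mathematical Programming*, Vol. 16, 1979, pp. 1-20.

13. Murty, K. G. and Kabadi, S. N., "Some NP-Complete Problems in Quadratic and Nonlinear Programming," *Mathematical Programming*, Vol. 39, 1987, pp. 117-129.

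14. Smale, S., "On the Topology of Algorithms, I," *Journal of Complexity*, Vol. 3, 1987, pp. 81-89.

15. Topkis, D. M. and Veinott, A. F., Jr., "On the Convergence of Some Feasible Direction Algorithms for Nonlinear Programming," *SIAM Journal on Control*, Vol. 5, 1967, pp. 268-279.

16. Zangwill, W. I., "Convergence Conditions for Nonlinear Programming Algorithms," Working Paper No. 197, Center for Research in Management Science, University of California, Berkeley, revised 1968; also *Management Science*, Vol. 16, No. 1, 1969.
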